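# Estimating heterogeneous treatment effects when follow-up runs out: minimax rates via a telescoping survival learner

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional average treatment effects (CATEs) on survival are often needed at times when few patients, or none, are still followed. Learning the trajectory jointly over time should help most at such times, yet existing theory requires a fixed fraction of the cohort to remain uncensored. We remove this requirement for trajectories that are bounded and analytic in time, a class that includes arbitrary frailty mixtures of common parametric survival models. For covariate classes of polynomial entropy, we determine the minimax risk up to logarithmic factors for every follow-up distribution and every horizon. A telescoping sum of least squares fits to doubly robust pseudo-outcomes attains it. Suppose that the CATE is $\beta$-Hölder in $d$ covariates, that follow-up ends at $t_0$, and that the horizon is $R$ times later on the analytic time scale. The minimax rate is then $n^{-r}$, where
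$$R\sin(\pi r)=\cos\{\pi d r/(2\beta)\}.$$
If $n^\mu$ of the $n$ patients are followed beyond $t_0$, joint estimation improves polynomially on a fit at the single horizon if and only if $\mu<(2\beta+d)/(2\beta R+d)$.

## 1 Introduction

The conditional average treatment effect (CATE) describes how the benefit of a treatment varies with patient characteristics. For uncensored outcomes, doubly robust learners and minimax rates are well developed (Kennedy, 2023; Kennedy et al., 2024; Liu and Neykov, 2026). For survival outcomes the CATE is also a function of time, and its late values are both important and poorly observed. A trial may stop after five years although decisions depend on ten-year survival. In a cohort with rolling enrollment, only the earliest entrants are observed for long.

Survival CATEs have been estimated with forests (Cui et al., 2023) and with targeted learning (Pryce et al., 2026). Sun et al. (2026) proposed the deep survival learner (DSL), which fits one multi-output network to pseudo-outcomes on a time grid. They argued that smoothness in time lets the time points borrow information from one another. Ghosal et al. (2026) added a spline representation, bounds for temporal contrasts, and confidence intervals. Both DSL papers assume that the probability of remaining uncensored is bounded away from zero.

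Health technology assessment routinely goes beyond follow-up by fitting parametric curves (Latimer, 2013; Jackson et al., 2017). In numerical analysis, the error of extrapolating a single analytic function is known to obey power laws (Demanet and Townsend, 2019; Trefethen, 2020). Closest to our work, Brown and Grabovsky (2024) showed that an error $\epsilon$ in a completely monotone function on $[0,1]$ can grow to order $\epsilon^{\theta}$ at $R>1$, and no further, where
$$\theta=(2/\pi)\arcsin(1/R).\tag{1}$$
These results concern one curve, without covariates or censoring.

Two questions remain. How accurately can a heterogeneous effect be estimated when follow-up thins out or ends? And when does joint estimation over time achieve a better rate than separate estimation?

We answer both for trajectories that are analytic in time. First, we introduce a telescoping survival learner (TSL), which uses different temporal weights at each resolution of the covariates. Second, we prove that its risk is minimax up to logarithmic factors, uniformly over follow-up distributions and horizons. The covariate class need not be convex, so neural network classes are covered. Third, we compute the rate explicitly when follow-up ends and when it continues for a subcohort. The exponent beyond follow-up solves a transcendental equation, which interpolates between the rate of Stone (1982) and the exponent in (1). To our knowledge, these are the first minimax rates for survival CATEs beyond the end of follow-up.

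The proofs draw on optimal recovery (Miller, 1970; Donoho, 1994), on telescoping as in multilevel Monte Carlo (Giles, 2008), and on the discretization of potentials (Saff and Totik, 1997). Section 2 defines the estimator, Section 3 states the theory, and Section 4 evaluates the exponents in an example. Proofs are in the Supplementary Materials.

## 2 Methods

### 2.1 Data, Estimand and Pseudo-outcomes

We observe $n\ge3$ independent copies of $(U,\Delta,X,W)$. Here $X$ contains baseline covariates, $W\in\{0,1\}$ is the treatment, $U=\min(T,\mathcal C)$, and $\Delta=\mathbb I(T\le\mathcal C)$. With potential event times $T^0$ and $T^1$, let
$$\tau_0(x;s)=P(T^1>s\mid X=x)-P(T^0>s\mid X=x).$$
The target is $\tau_0(\cdot;t)$ at a given horizon $t>0$.

Write $S_0^w(x;s)$ and $G_0^w(x;s)$ for the survival functions of $T$ and $\mathcal C$ given $(X,W)=(x,w)$, and $e_0^w(x)$ for the propensity score. With estimates from an independent sample, the pseudo-outcome of Sun et al. (2026) is
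$$\hat\varphi_i(s)=\sum_{w=0}^1(-1)^{w+1}\left[\hat S^w(X_i;s)+\frac{\mathbb I(W_i=w)}{\hat e^w(X_i)}\left\{\frac{\mathbb I(U_i>s)}{\hat G^w(X_i;s)}-\hat S^w(X_i;s)\right\}\right].$$

The method takes four inputs, whose roles are formalized in Section 3.

- A **follow-up profile** $\bar G:[0,\infty)\to[0,1]$, which is nonincreasing and right-continuous. It may vanish and may depend on $n$. We write $N(s)=n\bar G(s)$ for the number of patients whose potential follow-up exceeds $s$.
- A **clock** $\Lambda$, which is an increasing bijection of $(0,\infty)$, such as $\Lambda(s)=s^\nu$.
- Finite **sieves** $\mathcal F_\eta$, $0<\eta\le1$, which approximate the CATE to accuracy $\eta$ and have log-cardinality about $\eta^{-p}$ for some $p>0$.
- A nondecreasing **bias bound** $\delta(s)\ge0$ for the pseudo-outcomes. It can be taken to be zero when the treatment and censoring mechanisms are known.

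### 2.2 Time Grid and Temporal Weights

For $0<\eta\le1$, define
$$\sigma_\eta(s)=\{\eta^pN(s)\}^{-1/2}+\delta(s),\qquad D_\eta(s)=\min\{\eta,\sigma_\eta(s)\},\tag{2}$$
with $\sigma_\eta(s)=\infty$ if $N(s)=0$. Informally, the detail of $\tau_0(\cdot;s)$ at resolution $\eta$ has size at most $\eta$, and the data at time $s$ measure it with error $\sigma_\eta(s)$. It is therefore known to within $D_\eta(s)$, even when nobody is observed at time $s$.

Let $q=\lceil\log n\rceil$ and $\epsilon=1/(32q^2)$. For integers $|j|\le(q+1)/\epsilon$, set
$$z_j=e^{j\epsilon},\qquad s_j=\Lambda^{-1}\{z_j\Lambda(t)\},\qquad K_{jk}=\frac{(1+z_j)(1+z_k)}{2(z_j+z_k)}.$$
The grid has $J=O(\log^3n)$ points, and $s_0=t$.

Let $\eta_\ell=2^{-\ell}$, and let $L$ be the largest integer with $\eta_L\ge n^{-1/(2+p)}$. For $\ell=0,\ldots,L$, compute
$$v^\ell=\big[K+\operatorname{diag}\{D_{\eta_\ell}(s_j)^2\}\big]^{-1}\mathbf 1,\tag{3}$$
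and split these weights as
$$a_j^\ell=v_j^\ell\,\mathbb I\{\sigma_{\eta_\ell}(s_j)<\eta_\ell\},\qquad b_j^\ell=v_j^\ell-a_j^\ell.$$
Finally, set $a^{L+1}=0$ and $b_j^{L+1}=\mathbb I(j=0)$.

### 2.3 Estimation and Implementation

For each $\ell\le L$, form the responses and the function class
$$Z_i^\ell=\sum_j(a_j^\ell-a_j^{\ell+1})\hat\varphi_i(s_j),\qquad \mathcal N_\ell=\Big\{\sum_j(b_j^{\ell+1}-b_j^\ell)f_j:\ f_j\in\mathcal F_{\eta_\ell}\Big\}.\tag{4}$$
Only times with $N(s_j)>0$ enter $Z_i^\ell$. If the sieves consist of neural networks, then $\mathcal N_\ell$ consists of $J$-output networks followed by a fixed linear readout.

> **Algorithm 1: Telescoping Survival Learner (TSL)**
>
> 1. Estimate any unknown nuisance functions on an independent sample.
> 2. Compute the weights (3) and the responses (4) for $\ell=0,\ldots,L$.
> 3. For each $\ell$, let $\hat f_\ell$ minimize $\sum_i\{Z_i^\ell-f(X_i)\}^2$ over $f\in\mathcal N_\ell$.
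> 4. Return $\hat\tau=\sum_{\ell=0}^L\hat f_\ell$.

## 3 Theoretical Properties

*Notation:* We write $\|\cdot\|$ for the $L_2(P_X)$ norm and $\mathbb H=\{z\in\mathbb C:\operatorname{Re}z>0\}$. Let $\mathcal A$ be the set of holomorphic functions on $\mathbb H$ that are bounded by one in modulus and real on $(0,\infty)$. Expectations are conditional on the nuisance sample. We write $x_n\approx y_n$ if, for some $C$, $(\log n)^{-C}\le x_n/y_n\le(\log n)^C$ for all large $n$.

**Assumption 1 (Identification).** $T=T^W$, $(T^0,T^1)\perp W\mid X$, and $\mathcal C\perp T\mid(X,W)$. Also $e_0^w(x)\ge c_0$ for a constant $c_0>0$.

**Assumption 2 (Follow-up).** $G_0^w(x;s)\ge c_0\bar G(s)$ for all $x,w,s$.

**Assumption 3 (Temporal regularity).** There is a constant $M$ such that, for every $x$, $\tau_0(x;s)=Mg_x\{\Lambda(s)\}$ for some $g_x\in\mathcal A$.

**Assumption 4 (Covariate regularity).** There is a class $\mathcal F$ that contains $\tau_0(\cdot;s)$ for every $s>0$. Each member of $\mathcal F$ is within $L_2(P_X)$ distance $\eta$ of $\mathcal F_\eta$. The members of $\mathcal F_\eta$ are bounded by one, and $\log|\mathcal F_\eta|\le A\eta^{-p}\log^A(e/\eta)$ for a constant $A$.

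**Assumption 5 (Nuisance estimates).** $\hat e^w\ge c_0$, $0\le\hat S^w\le1$, and $\hat G^w\ge c_0G_0^w$. Whenever $\bar G(s)>0$,
$$\big\|\mathbb E\{\hat\varphi_i(s)\mid X_i=\cdot\}-\tau_0(\cdot;s)\big\|\le\delta(s).$$

Assumption 3 takes the place of censoring positivity. It holds with $M=2$ if both arms follow frailty models
$$S_0^w(x;s)=\int_{[0,\infty)}e^{-u\Lambda(s)}\,\Pi^w(du\mid x),\tag{5}$$
where the frailty distributions $\Pi^w(\cdot\mid x)$ are arbitrary. For $\Lambda(s)=s^\nu$, it says that the trajectory is bounded on the sector $|\arg s|<\pi/(2\nu)$. This covers Weibull and log-logistic curves with shape at most $\nu$, log-normal curves with log-scale variance bounded below, cure fractions, and all covariate-dependent mixtures of these.

Assumption 4 restricts only the contrast between the arms. It holds with $p=d/\beta$ for a $\beta$-Hölder ball of functions from $[0,1]^d$ to $[-1,1]$. For such balls, and for compositional Hölder classes, the sieves can be taken to be sparse ReLU networks (Schmidt-Hieber, 2020).

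**Definition 1 (Follow-up modulus).**
$$\rho_n(t)=\sup_{0<\eta\le1}\ \sup\Big\{|g\{\Lambda(t)\}|:\ g\in\mathcal A,\ \ |g\{\Lambda(s)\}|\le D_\eta(s)\text{ for all }s>0\Big\}.$$

**Theorem 1 (Risk of the TSL).** *Under Assumptions 1–5,*
$$\{\mathbb E\|\hat\tau-\tau_0(\cdot;t)\|^2\}^{1/2}\le C(\log n)^{9+A/2}\rho_n(t),$$
*where $C$ depends only on $c_0$, $M$ and $A$.*

For the converse, the exponent $p$ must reflect the actual size of $\mathcal F$.

**Assumption 6 (Richness).** There is $c_1>0$ such that, for every $\eta\in(0,1]$, there are functions $f_0=0,f_1,\ldots,f_k$ with $k\ge2$ and $\log k\ge c_1\eta^{-p}$ satisfying
$$|f_i|\le\eta,\qquad \|f_i-f_{i'}\|\ge c_1\eta\ \ (i\ne i'),\qquad af_i\in\mathcal F\ \ (|a|\le1).$$

When $P_X$ has a density bounded below, Hölder balls satisfy this with $p=d/\beta$, by the usual construction from disjoint bumps (Tsybakov, 2009, Section 2.6).

Let $\mathcal P$ be the set of randomized trials with covariate law $P_X$ and $e_0^w=1/2$ in which censoring is independent of everything else and has survival function $\bar G$, both arms satisfy (5), and $\tau_0(\cdot;s)\in\mathcal F$ for all $s$. Define the minimax risk
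$$\mathcal R_n(t)=\inf_{\tilde\tau}\sup_{\mathcal P}\{\mathbb E\|\tilde\tau-\tau_0(\cdot;t)\|^2\}^{1/2}.$$

**Theorem 2 (Minimax lower bound).** *Under Assumption 6, and with $\delta\equiv0$ in Definition 1,*
$$\mathcal R_n(t)\ge c(\log n)^{-5}\rho_n(t),$$
*where $c>0$ depends only on $c_1$.*

For trials in $\mathcal P$, Assumptions 1–3 hold, and Assumption 5 holds with $\delta\equiv0$ when the known $e_0^w$ and $\bar G$ are used. Under Assumptions 4 and 6, the two theorems thus give $\mathcal R_n(t)\approx\rho_n(t)$. The constants do not depend on the follow-up profile, the clock or the horizon.

We now evaluate the modulus. Fix $0<t_0<t$, put $R=\Lambda(t)/\Lambda(t_0)$, and define $\theta$ by (1).

**Theorem 3 (Rate beyond the end of follow-up).** *Suppose that Assumptions 4 and 6 hold and $\bar G(s)=\mathbb I(s<t_0)$. Then $\mathcal R_n(t)\approx n^{-r_*}$, where $r_*$ is the smallest positive root of*
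$$R\sin(\pi r)=\cos(\pi pr/2).\tag{6}$$
*This root satisfies*
$$\frac{\theta}{2+p\theta}<r_*<\frac\theta2.\tag{7}$$
*Under Assumptions 1–5 with a constant bias bound $\delta$, Theorem 1 holds with $\rho_n(t)\le2n^{-r_*}+(2\delta)^\theta$.*

**Remark 1.** As $R\downarrow1$, $r_*$ tends to the regression exponent $1/(2+p)$. As $p\downarrow0$, it tends to $\theta/2$. By (7), $r_*\sim1/(\pi R)$ as $R\to\infty$ for every $p$, so the covariate dimension does not affect the leading order of the exponent at long horizons. By Theorem 3 of Sun et al. (2026), $\delta$ has the order of the censoring model error plus the product of the propensity and survival model errors, measured uniformly in time.

Next, suppose that a subcohort of expected size $m=n^\mu$ remains under observation. For $0\le\alpha\le\theta/2$, let $\gamma(\alpha)=(2/\pi)\arccos\{R\sin(\pi\alpha)\}$. Define
$$r(\mu)=\max_{0\le\alpha\le r_*}\Big[\alpha+\frac{\mu}{2+p}\{\gamma(\alpha)-p\alpha\}\Big],\tag{8}$$
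$$\mu_1=\frac{2+p}{p+2\cot(\pi r_*)\cot(\pi pr_*/2)},\qquad \mu_2=\frac{2+p}{p+2R}.$$

**Theorem 4 (Joint versus separate estimation).** *Suppose that Assumptions 4 and 6 hold. Let $N(s)=n$ for $s<t_0$ and $N(s)=n^\mu$ for $s\ge t_0$, where $0\le\mu\le1$. Then $\mathcal R_n(t)\approx n^{-r(\mu)}$. Moreover, $0<\mu_1<\mu_2<1$, and:*

1. *if $\mu\le\mu_1$, then $r(\mu)=r_*$;*
2. *if $\mu_1<\mu<\mu_2$, then $r(\mu)>\max\{r_*,\ \mu/(2+p)\}$;*
3. *if $\mu\ge\mu_2$, then $r(\mu)=\mu/(2+p)$.*

*In particular, $r(\mu)>\mu/(2+p)$ if and only if $\mu<\mu_2$.*

**Remark 2.** A separate fit uses the outcomes only through $\mathbb I(U_i>t)$. The best rate for such estimators is $m^{-1/(2+p)}$, up to logarithmic factors. Joint estimation therefore gives a polynomial gain exactly when $\mu<\mu_2$. Below $\mu_1$, the extended follow-up does not change the exponent. Between the thresholds, the two sources together give a better exponent than either gives alone.

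**Remark 3.** Finitely many time derivatives cannot replace Assumption 3. Over the jointly Hölder class of Sun et al. (2026), the lower bound $m^{-1/(2+p)}$ holds for every order of temporal smoothness. Under complete follow-up, the squared error summed over $J$ times in a fixed compact subset of $(0,\infty)$ is at least of order $Jn^{-2/(2+p)}$. The sublinear dependence on $J$ suggested by their Theorem 6 thus cannot hold uniformly over that class.

## 4 Numerical Illustration

Take $\Lambda(s)=s$, five years of follow-up, a ten-year horizon, and a twice differentiable CATE in four covariates. Then $R=p=2$, so $r_*=\arctan(1/2)/\pi$, $\mu_1=2/5$ and $\mu_2=2/3$. Table 1 evaluates formula (8); no simulation is involved.

**Table 1.** Exponents of the root mean squared error when $n^\mu$ patients have extended follow-up.

| $\mu$ | 0 | 0.4 | 0.5 | 0.6 | 2/3 | 1 |
|---|---|---|---|---|---|---|
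| Best separate fit | 0 | 0.100 | 0.125 | 0.150 | 0.167 | 0.250 |
| Minimax, attained by the TSL | 0.148 | 0.148 | 0.149 | 0.156 | 0.167 | 0.250 |

## 5 Discussion

For analytic trajectories, the value of borrowing across time is determined by the follow-up profile. Under censoring positivity, borrowing does not improve the exponent. When follow-up thins out quickly enough it does, and a polynomial rate survives after follow-up ends.

The results have limitations. Assumptions 3 and 4 concern unobserved times, so they cannot be verified from the study, and the clock should be varied in a sensitivity analysis. The logarithmic factors are large and have not been optimized. The TSL requires $p$ and exact least squares solutions, and we make no claim about its performance in small samples. Adaptation to $p$, confidence sets, and sharp dependence on the separate nuisance errors remain open.

## Supplementary Materials

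### Proofs of Theorems

Replacing every time $s$ by a constant multiple of $\Lambda(s)$ preserves the assumptions, the estimator and the modulus. For Theorems 1 and 2 we therefore take $\Lambda(s)=s$ and $t=1$, so that $s_j=z_j$.

The constant function $g=n^{-1/(2+p)}$ is feasible in Definition 1 at $\eta=n^{-1/(2+p)}$. Hence
$$\rho_n(t)\ge n^{-1/(2+p)}.\tag{S1}$$
Since $D_\eta\le\eta$, the supremum in Definition 1 may be restricted to $\eta\ge n^{-1/(2+p)}$. For these $\eta$, the function $D_\eta$ is nondecreasing with values in $[n^{-1/2},1]$.

Let $\mathcal H$ be the Hardy space of functions $g(z)=\sum_{k\ge0}g_k\{(z-1)/(z+1)\}^k$ with real coefficients and $\|g\|_{\mathcal H}^2=\sum g_k^2<\infty$. Parseval's identity gives $\|g\|_{\mathcal H}\le1$ for $g\in\mathcal A$. The reproducing kernel on $(0,\infty)$ is
$$K(s,s')=\frac{(1+s)(1+s')}{2(s+s')},$$
and $K(1,\cdot)\equiv1$. By the Cauchy–Schwarz inequality,
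$$|g(z)|^2\le\|g\|_{\mathcal H}^2\,\frac{|1+z|^2}{4\operatorname{Re}z}.\tag{S2}$$

The first lemma converts constraints on the grid into a perturbation of a frailty density. It is used in both the upper and the lower bound.

**Lemma 1.** *Let $D:(0,\infty)\to[n^{-1/2},1]$ be nondecreasing. Suppose that $\|g\|_{\mathcal H}\le1$ and $|g(z_j)|\le D(z_j)$ for all $j$. Then there is a real function $\phi$ on $(0,\infty)$, with $\int\phi=0$ and $\int|\phi|\le1$, whose Laplace transform $\tilde g\in\mathcal A$ satisfies*
$$\tilde g(1)=cq^{-5}g(1),\qquad |\tilde g(s)|+s|\tilde g'(s)|\le D(s)\frac{s}{(1+s)^2}\quad(s>0).$$
*Here $c>0$ is an absolute constant.*

*Proof.* Put $h(y)=g(e^y)/\cosh(y/2)$ for $|\operatorname{Im}y|<\pi/2$. By (S2),
$$|h(y)|\le\{\cos(\operatorname{Im}y)\}^{-1/2}.\tag{S3}$$

Fix a real $y_0$ with $|y_0|\le q$. Let $P$ be the Taylor polynomial of $h$ of degree $q$ at $y_0$, and let $I=[y_0-1/4,y_0]$. Since $|h|\le2$ on the unit disc about $y_0$, Cauchy's estimates give $|h-P|\le4^{-q}\le n^{-1}$ on $I$.

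At the points $j\epsilon\in[y_0-1/4,y_0-\epsilon]$ we therefore have $|P|\le2D(e^{y_0-\epsilon})$. Every point of $I$ is within $2\epsilon$ of such a point. Markov's polynomial inequality gives $\sup_I|P'|\le8q^2\sup_I|P|$, so
$$\sup_I|P|\le2D(e^{y_0-\epsilon})+\tfrac12\sup_I|P|.$$
Since $P$ and $h$ have the same value and derivative at $y_0$,
$$|h(y_0)|+|h'(y_0)|\le36q^2D(e^{y_0-\epsilon}).\tag{S4}$$

Let $\iota=\epsilon/(2q)$, and define
$$g_1(e^y)=h\{(1-2\iota)y\}\cosh^{-3}(y/2).$$
Then $g_1(1)=g(1)$. For real $|y|\le q$, apply (S4) at $y_0=(1-2\iota)y$, noting that $y_0-\epsilon\le y$. For real $|y|>q$, use $|h|+|h'|\le4$ and $\cosh^{-1}(y/2)\le2n^{-1/2}\le2D(e^y)$, where $\cosh^{-1}$ denotes the reciprocal. Since $\cosh^{-2}(y/2)=4s/(1+s)^2$ at $s=e^y$, both cases give
$$|g_1(s)|+s|g_1'(s)|\le Cq^2D(s)\,s/(1+s)^2.$$

Because $(1-2\iota)(1+\iota)\le1-\iota$, the function $g_1$ is holomorphic on the sector $|\arg z|\le(1+\iota)\pi/2$, $z\ne0$. By (S3), on this sector
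$$|g_1(z)|\le C\iota^{-1/2}\min(|z|,|z|^{-1})^{3/2}.$$
Apply Cauchy's formula along its two boundary rays. On these rays $\operatorname{Re}z\le-\iota|z|$, so $(s-z)^{-1}=\int_0^\infty e^{-su}e^{zu}\,du$. Fubini's theorem shows that $g_1$ is the Laplace transform of a function $\phi_1$ with
$$\int|\phi_1|\le\frac1{2\pi}\int_{\rm rays}\frac{|g_1(z)|}{\iota|z|}\,|dz|\le C\iota^{-3/2}\le Cq^5.$$
We may replace $\phi_1$ by its real part. Also $\int\phi_1=g_1(0+)=0$. Take $\phi=cq^{-5}\phi_1$ with $c$ small. ∎

The next lemma is a standard least squares bound, stated with the dependence on the response scale that we need.

**Lemma 2.** *Suppose that $|Z|\le Z_0$ and $\mathbb E(Z^2\mid X)\le\Sigma^2$, and let $\bar f=\mathbb E(Z\mid X=\cdot)$. Let $\hat f$ be a least squares fit over a finite class $\mathcal N$ of functions bounded by $F$. Then*
$$\mathbb E\|\hat f-\bar f\|^2\le2\min_{f\in\mathcal N}\|f-\bar f\|^2+C(\Sigma^2+F^2+FZ_0)\frac{\log(e|\mathcal N|)}n.$$

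*Proof.* Let $f^*$ attain the minimum, and put
$$Y_f=(Z-f)^2-(Z-f^*)^2=(f^*-f)(2Z-f-f^*).$$
Then $\mathbb EY_f=\|f-\bar f\|^2-\|f^*-\bar f\|^2$ and $|Y_f|\le4F(Z_0+F)$. Since $\|f-f^*\|\le2\|f-\bar f\|$, we also have $\mathbb EY_f^2\le32(\Sigma^2+F^2)\|f-\bar f\|^2$.

Write $\mathbb P_n$ for the sample mean. By Bernstein's inequality and a union bound, with probability at least $1-e^{-x}$ every $f\in\mathcal N$ satisfies
$$\mathbb EY_f\le\mathbb P_nY_f+\tfrac12\|f-\bar f\|^2+C(\Sigma^2+F^2+FZ_0)\frac{x+\log|\mathcal N|}{n}.$$
Use $\mathbb P_nY_{\hat f}\le0$ and integrate over $x$. ∎

**Proof of Theorem 1.**

*The weights.* Fix $\ell\le L$, and write $v=v^\ell$ and $D_j=D_{\eta_\ell}(z_j)$. Define
$$g_v=K(1,\cdot)-\sum_jv_jK(z_j,\cdot),\qquad \varsigma^2=\|g_v\|_{\mathcal H}^2+\sum_jD_j^2v_j^2>0.$$
Equation (3) says that $g_v(z_j)=D_j^2v_j$. The reproducing property gives $\|g_v\|_{\mathcal H}^2=g_v(1)-\sum_jv_jg_v(z_j)$, and hence $g_v(1)=\varsigma^2$.

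The function $g_v/\varsigma$ thus satisfies the hypotheses of Lemma 1 and equals $\varsigma$ at $1$. The resulting $\tilde g$ is feasible in Definition 1, so $\varsigma\le Cq^5\rho_n(t)$.

Set $\bar\rho=Cq^5J^{1/2}\rho_n(t)$ with $C\ge1$. For $g\in\mathcal A$,
$$\Big|g(1)-\sum_jv_jg(z_j)\Big|=|\langle g,g_v\rangle_{\mathcal H}|\le\varsigma.$$
Also $\sum_jD_j|v_j|\le J^{1/2}\varsigma$. Therefore
$$\sup_x\Big|\tau_0(x;1)-\sum_j(a_j^\ell+b_j^\ell)\tau_0(x;z_j)\Big|\le M\bar\rho,\tag{S5}$$
$$\sum_j|a_j^\ell|\sigma_{\eta_\ell}(z_j)+\eta_\ell\sum_j|b_j^\ell|\le\bar\rho,\tag{S6}$$
where terms with zero weight are omitted. Both inequalities also hold for $\ell=L+1$, because $\eta_{L+1}\le\rho_n(t)$ by (S1).

*One regression.* Fix $\ell\le L$, and write
$$\eta=\eta_\ell,\qquad a=a^\ell-a^{\ell+1},\qquad b=b^{\ell+1}-b^\ell.$$
Since $\sigma_\eta\le\sigma_{\eta/2}$, we have $\sigma_\eta(z_j)<\eta$ whenever $a_j\ne0$. By (S6),
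$$\sum_j|a_j|\sigma_\eta(z_j)\le2\bar\rho,\qquad \sum_j|b_j|\le3\bar\rho/\eta.\tag{S7}$$

Let $\psi_\ell=\sum_jb_j\tau_0(\cdot;z_j)$ and $\bar f_\ell=\mathbb E(Z^\ell\mid X=\cdot)$. Apply (S5) at $\ell$ and $\ell+1$, together with Assumption 5 and $\delta\le\sigma_\eta$. This gives
$$\|\bar f_\ell-\psi_\ell\|\le(2M+2)\bar\rho.$$
By Assumption 4 and (S7), some member of $\mathcal N_\ell$ is within $3\bar\rho$ of $\psi_\ell$. All its members are bounded by $F=3\bar\rho/\eta$, and $\log(e|\mathcal N_\ell|)\le CJq^A\eta^{-p}$.

Assumptions 2 and 5 imply
$$|\hat\varphi(s)|\le C/\bar G(s),\qquad \mathbb E\{\hat\varphi(s)^2\mid X\}\le C+C\max_w\frac{G_0^w}{(\hat G^w)^2}\le C/\bar G(s).$$
By (2), $1/\bar G(s)\le n\eta^p\sigma_\eta(s)^2$. Minkowski's inequality and (S7) now give
$$\mathbb E\{(Z^\ell)^2\mid X\}\le C\bar\rho^2n\eta^p,\qquad |Z^\ell|\le C\bar\rho\,n\eta^{p+1}.$$
Since $\eta^{-2}\le n\eta^p$, each of $\Sigma^2$, $F^2$ and $FZ_0$ in Lemma 2 is at most $C\bar\rho^2n\eta^p$. Hence
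$$\mathbb E\|\hat f_\ell-\psi_\ell\|^2\le CJq^A\bar\rho^2.$$

*Summation.* The targets telescope:
$$\sum_{\ell=0}^L\psi_\ell=\tau_0(\cdot;1)-\sum_jb_j^0\tau_0(\cdot;z_j).$$
The last sum is bounded by $\bar\rho$, by (S6) with $\eta_0=1$ and $|\tau_0|\le1$. The triangle inequality bounds the root mean squared error by $C(L+2)J^{1/2}q^{A/2}\bar\rho$. Since $L\le Cq$ and $J\le Cq^3$, this is at most $Cq^{9+A/2}\rho_n(t)$. ∎

**Proof of Theorem 2.** Choose $\eta\ge n^{-1/(2+p)}$ and a feasible $g$ with $|g(1)|\ge\rho_n(t)/2$. Let $\phi$ and $\tilde g$ be given by Lemma 1 with $D=D_\eta$, and take $f_0,\ldots,f_k$ from Assumption 6.

Fix $\epsilon_0\in(0,1/2]$. In trial $P_i$, the control and treated arms have frailty densities
$$\pi_0(u)=\Big(1-\tfrac12\int|\phi|\Big)e^{-u}+\tfrac12|\phi(u)|,\qquad \pi_0(u)+\epsilon_0\frac{f_i(x)}\eta\phi(u),$$
respectively. Both are probability densities. The CATE is $\epsilon_0f_i(x)\tilde g(s)/\eta$, which lies in $\mathcal F$ for every $s$ because $|\tilde g|\le\eta$. Thus $P_i\in\mathcal P$. At $t=1$, any two of these CATEs are at distance at least $\epsilon_0c_1|\tilde g(1)|$.

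Since $\pi_0(u)\ge e^{-u}/2$, the control survival function is at least $1/\{2(1+s)\}$, and its density is at least $1/\{2(1+s)^2\}$. Revealing $\mathcal C$ can only increase the $\chi^2$ divergence. For one observation, therefore,
$$\chi^2(P_i,P_0)\le2\epsilon_0^2\left[\int_0^\infty\bar G(s)(1+s)^2\tilde g'(s)^2\,ds+\mathbb E\{(1+\mathcal C)\tilde g(\mathcal C)^2\}\right].\tag{S8}$$

The function $(1+s)\tilde g(s)^2$ vanishes at $0$ and at $\infty$. The expectation in (S8) thus equals $\int\bar G(s)\{(1+s)\tilde g(s)^2\}'\,ds$. By Lemma 1,
$$(1+s)^2\tilde g'(s)^2\le\frac{D_\eta(s)^2}{(1+s)^2},\qquad \big|\{(1+s)\tilde g(s)^2\}'\big|\le\frac{3D_\eta(s)^2}{(1+s)^2}.$$
Also $\bar G(s)D_\eta(s)^2\le1/(n\eta^p)$. The Kullback–Leibler divergence between the $n$-sample laws is therefore at most $8\epsilon_0^2\eta^{-p}$. For $\epsilon_0$ small in terms of $c_1$, this is at most $(\log k)/10$.

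Under this condition, Theorem 2.5 of Tsybakov (2009) states that every estimator errs by at least half the minimal separation, with probability bounded below by an absolute constant, under some $P_i$. Since $|\tilde g(1)|\ge cq^{-5}\rho_n(t)$, the theorem follows. ∎

To evaluate the modulus we use two explicit harmonic measures. Fix $\kappa\in(0,1)$ and let $E=(0,1]\cup[1/\kappa,\infty)$. The principal branch of
$$\xi(z)=\Big(\frac{z^2-1}{1-\kappa^2z^2}\Big)^{1/2}$$
maps $\mathbb H\setminus E$ conformally onto $\mathbb H$, and maps the first quadrant into itself. Define
$$\omega_1=1-\frac2\pi\operatorname{Re}\arctan\xi,\qquad \omega_2=\frac2\pi\operatorname{Re}\arctan(\kappa\xi),\qquad V=\omega_1+\kappa\omega_2.$$

On $\mathbb H$, $\operatorname{Re}\arctan$ takes values in $(0,\pi/2)$. Its boundary value at $iy$ is $0$ for $|y|<1$ and $\pi/2$ for $|y|>1$. Hence $\omega_1$ and $\omega_2$ are bounded and harmonic on $\mathbb H\setminus E$, and they extend continuously to $\overline{\mathbb H}\setminus\{0\}$. The pair $(\omega_1,\omega_2)$ equals $(1,0)$ on $(0,1]$, $(0,1)$ on $[1/\kappa,\infty)$, and $(0,0)$ on the imaginary axis.

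**Lemma 3.**

*(a) Let $a_1,a_2\ge0$. If $g\in\mathcal A$ satisfies $|g|\le e^{-a_1}$ on $(0,1)$ and $|g|\le e^{-a_2}$ on $[1/\kappa,\infty)$, then $|g|\le e^{-a_1\omega_1-a_2\omega_2}$ on $\mathbb H$.*

*(b) $V=1$ on $(0,1]$ and $V\ge\kappa$ on $(0,\infty)$. For every $\lambda\ge2$, there is $g\in\mathcal A$ with*
$$|g(s)|\le e^{-\lambda V(s)}\quad(s>0),\qquad |g(s)|\ge c\lambda^{-6}e^{-\lambda V(s)}\quad(1\le s\le1/\kappa),$$
*where $c>0$ depends only on $\kappa$.*

*Proof.* (a) The function $\log|g|+a_1\omega_1+a_2\omega_2$ is subharmonic and bounded above on $\mathbb H\setminus E$. Its upper limits at the boundary are nonpositive, except possibly at $0$ and $\infty$. The extended maximum principle, which permits finitely many exceptional boundary points (Ransford, 1995), shows that it is nonpositive.

(b) We first represent $V$ as a potential. Write $V=\operatorname{Re}\Psi$, where
$$\Psi=1-\frac2\pi\arctan\xi+\frac{2\kappa}\pi\arctan(\kappa\xi).$$
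Using $z^2=(1+\xi^2)/(1+\kappa^2\xi^2)$, differentiation gives
$$\Psi'(z)=-\frac{2}{\pi z\,\xi(z)}.$$
Thus $V$ decreases from $1$ to $\kappa$ on $[1,1/\kappa]$, which proves the first assertion.

On the upper side of $E$ we have $\xi=i|\xi|$, so the upward derivative of $V$ there is $-2/\{\pi s|\xi(s)|\}$. The function $V$ is symmetric about the real axis. Its gradient is $O(|z-1|^{-1/2})$ near $1$ and bounded near $1/\kappa$. By Green's formula, its distributional Laplacian on $\mathbb H$ is $-2\pi$ times the positive measure on $E$ with density $2/\{\pi^2s|\xi(s)|\}$.

By the Riesz decomposition theorem, $V$ is the Green potential of this measure plus its greatest harmonic minorant. That minorant lies between $0$ and $V$, so it vanishes by the extended maximum principle. The Green function of $\mathbb H$ at positive points $s,s'$ is $\log|(s+s')/(s-s')|$. In logarithmic coordinates, therefore,
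$$V(e^y)=\int\Gamma(y-y')\,Q(dy'),\qquad \Gamma(y)=\log\coth(|y|/2),$$
where $Q$ has density $2/\{\pi^2|\xi(e^y)|\}$ on $\log E$.

This density is bounded apart from an inverse square root singularity at $0$. Its $L_{3/2}$ norms over intervals of length two are therefore uniformly bounded. Also $\Gamma(y)\le\log(3/|y|)$ for $|y|\le1$, and $\Gamma(y)<1$ otherwise. Hölder's inequality gives
$$Q(I)\le C|I|^{1/3},\qquad \int\{\Gamma(y-y')-H\}_+\,Q(dy')\le Ce^{-H/3}\tag{S9}$$
for all intervals $I$ of length at most one, all real $y$, and all $H\ge2$.

We now discretize $\lambda Q$. Let $F_Q$ be its distribution function, normalized to vanish on $[0,\log(1/\kappa)]$. It is continuous and has range $\mathbb R$. For $k\in\mathbb Z$, define $y_k$ by $F_Q(y_k)=k+1/2$. Since $\sum_ke^{-|y_k|}<\infty$, the Blaschke product
$$B(z)=\prod_k\operatorname{sgn}(y_k)\frac{e^{y_k}-z}{e^{y_k}+z}$$
belongs to $\mathcal A$, and $-\log|B(e^y)|=\sum_k\Gamma(y-y_k)$.

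The counting function of the $y_k$ differs from $F_Q$ by at most $1/2$. The truncated kernel $\Gamma_H=\min(\Gamma,H)$ has total variation $2H$ and vanishes at infinity. Integration by parts gives
$$\Big|\sum_k\Gamma_H(y-y_k)-\lambda\int\Gamma_H(y-y')\,Q(dy')\Big|\le H.\tag{S10}$$
Take $H=3\log\lambda+C_1$ for a constant $C_1\ge0$. By (S9) and (S10), $|B(s)|\le C_2\lambda^3e^{-\lambda V(s)}$ for all $s>0$, with $C_2\ge1$.

If $y\in[0,\log(1/\kappa)]$, the interval between $y$ and any $y_k$ has $\lambda Q$-mass at least $1/2$. By (S9), $|y-y_k|\ge c\lambda^{-3}$. For $C_1$ large enough, it follows that $\Gamma(y-y_k)=\Gamma_H(y-y_k)$ for all $k$. Then (S10) gives $|B(e^y)|\ge e^{-H-\lambda V(e^y)}$. Take $g=B/(C_2\lambda^3)$. ∎

**Proof of Theorems 3 and 4.** Rescale time so that $\Lambda(s)=s$, $t_0=1$ and $t=R$. By Theorems 1 and 2, it suffices to evaluate $\rho_n(t)$. We first take $\delta\equiv0$. The profile in Theorem 3 gives the same $D_\eta$ as $\mu=0$ in Theorem 4, so we treat the two together.

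*The maximization in (8).* For $0\le\alpha<\theta/2$, put
$$\kappa(\alpha)=R^{-1}\{1-(R^2-1)\tan^2(\pi\alpha)\}^{1/2}.$$
This function is positive and strictly decreasing, with $\kappa(0)=1/R$. Direct calculation gives
$$\gamma'(\alpha)=-2/\kappa(\alpha),\qquad \kappa(\alpha)=\tan(\pi\alpha)\tan\{\pi\gamma(\alpha)/2\}\quad(\alpha>0).$$
Hence $\gamma$ is strictly concave and decreases from $1$ to $0$ on $[0,\theta/2]$. The root $r_*$ of (6) is the unique solution of $\gamma(\alpha)=p\alpha$, so $0<r_*<\theta/2$. Strict concavity gives $pr_*=\gamma(r_*)>1-2r_*/\theta$, which completes (7).

Let $u_0=\mu/(2+p)$. The objective in (8) equals $u_0$ at $\alpha=0$ and $r_*$ at $\alpha=r_*$. Its derivative is $1-u_0\{p+2/\kappa(\alpha)\}$. Moreover,
$$\mu_1=\frac{2+p}{p+2/\kappa(r_*)}<\frac{2+p}{p+2/\kappa(0)}=\mu_2<1.$$
The unique maximizer $\alpha^*$ is therefore $r_*$ if $\mu\le\mu_1$ and $0$ if $\mu\ge\mu_2$. Otherwise it is the interior point at which $u_0\{p+2/\kappa(\alpha^*)\}=1$. This proves the statements about $r(\mu)$ in Theorem 4.

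For $\kappa=\kappa(\alpha)$ we have $1<R\le1/\kappa$ and $\xi(R)=\cot(\pi\alpha)$. Consequently,
$$\omega_1(R)=2\alpha,\qquad \omega_2(R)=\gamma(\alpha),\tag{S11}$$
including at $\alpha=0$, where $R=1/\kappa$.

*Upper bound on the modulus.* Write $\eta=n^{-u}$ with $u\ge0$. Then $D_\eta=n^{-A_1}$ on $(0,1)$ and $D_\eta=n^{-A_2}$ on $[1,\infty)$, where
$$A_1=\max\Big\{u,\frac{1-pu}2\Big\},\qquad A_2=\max\Big\{u,\frac{\mu-pu}2\Big\}\ge\max(u,u_0).$$
Take $\alpha=\alpha^*$, $\gamma=\gamma(\alpha^*)$ and $\kappa=\kappa(\alpha^*)$. By Lemma 3(a) and (S11), every feasible $g$ satisfies $|g(R)|\le n^{-(2\alpha A_1+\gamma A_2)}$. Since $\gamma\ge p\alpha$,
$$2\alpha A_1+\gamma A_2\ge\alpha(1-pu)+\gamma A_2\ge\alpha+(\gamma-p\alpha)A_2\ge r(\mu).$$
Hence $\rho_n(t)\le n^{-r(\mu)}$.

*Lower bound on the modulus.* Keep the same $\alpha$, $\gamma$ and $\kappa$, and choose
$$u=\max\Big\{u_0,\frac1{p+2/\kappa}\Big\}.$$
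Then $A_2=u$ and $A_1\le u/\kappa$. For large $n$, apply Lemma 3(b) with $\lambda=(u/\kappa)\log n$. The resulting $g$ satisfies $|g|\le n^{-u/\kappa}$ on $(0,1]$ and $|g|\le n^{-u}$ on $(0,\infty)$, so it is feasible at $\eta=n^{-u}$. By (S11),
$$\rho_n(t)\ge c(\log n)^{-6}\,n^{-(2\alpha u/\kappa+\gamma u)}.$$
The exponent $2\alpha u/\kappa+\gamma u$ equals $r(\mu)$ in each regime:

- If $\mu\le\mu_1$, then $2u/\kappa=1-pu$ and $\gamma=p\alpha$, so it equals $\alpha=r_*$.
- If $\mu_1<\mu<\mu_2$, then $u=u_0$ and $2u/\kappa=1-pu$, so it equals $\alpha+u_0(\gamma-p\alpha)$.
- If $\mu\ge\mu_2$, then $\alpha=0$, $\gamma=1$ and $u=u_0$, so it equals $u_0$.

*Nuisance bias.* Consider the profile of Theorem 3 with constant $\delta$, and let $g$ be feasible at some $\eta$. If $\delta\le(n\eta^p)^{-1/2}$, then $g/2$ is feasible with zero bias, so $|g(R)|\le2n^{-r_*}$. Otherwise $|g|\le2\delta$ on $(0,1)$, and we may assume $2\delta\le1$. Apply Lemma 3(a) with $a_2=0$ and let $\kappa\downarrow0$. Since $\omega_1(R)\to\theta$, this gives $|g(R)|\le(2\delta)^\theta$. ∎

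### Proofs of Remarks 2 and 3

Put $\eta=m^{-1/(2+p)}$ and normalize $t=1$.

For Remark 2, apply Lemma 2 to $\hat\varphi(t)$ and $\mathcal F_\eta$, with $F=1$ and $\Sigma^2=Z_0=Cn/m$. This gives a separate fit with error $\eta$, up to logarithmic factors.

For the matching lower bound, repeat the proof of Theorem 2 with $\phi(u)=\eta(e^{-u}-2e^{-2u})/2$. Then $|\tilde g|\le\eta$ and $|\tilde g(1)|=\eta/12$. The control survival probability at $t$ lies in $[1/4,3/4]$. The reduced data $(X,W,\mathbb I(U>t))$ therefore have $\chi^2$ divergence at most $16\epsilon_0^2\bar G(t)\eta^2$ per observation. The total Kullback–Leibler divergence is at most $16\epsilon_0^2m\eta^2=16\epsilon_0^2\eta^{-p}$, so the risk is at least $c\eta$.

For Remark 3, work on the original time scale. Take the control survival function $1/(1+s)$ and the CATE $\epsilon_0f_i(x)\psi(s)$. Here $\psi$ is a fixed smooth function with compact support in $(t_0,\infty)$ and $\psi(t)=1$. For small $\epsilon_0$, these define valid survival distributions whose CATE lies in any prescribed jointly Hölder ball. The calculation in (S8), with $\tilde g=\eta\psi$, bounds the total divergence by $C\epsilon_0^2m\eta^2$. The risk is again at least $c\eta$.

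Under complete follow-up, take $m=n$ and let $\psi$ have compact support in $(0,\infty)$ and equal one on the compact set containing the grid. The hypotheses are then separated by $cJ^{1/2}\eta$ in the norm summed over the grid. This gives the lower bound $cJn^{-2/(2+p)}$ for the summed squared error. ∎
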